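# Shallow Suffices: Removing Loops from Two-Successor MDPs at Polylogarithmic Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-successor MDP splits each transition of a Markov decision process into binary random choices, made in undiscounted auxiliary states. Sharing these states and letting them form loops can give a much smaller model than the usual trees. However, one transition may then take exponentially many steps, and eliminating the loops can square the size. We show that, up to a small error, loops and long paths save only a polylogarithmic factor. Every absorbing Markov chain with $m$ transitions can be replaced by an acyclic two-successor chain with $m\cdot\mathrm{poly}(\log m,1/\varepsilon)$ states and depth $\mathrm{poly}(\log m,1/\varepsilon)$. The absorption distribution of every starting state changes by at most $\varepsilon$ in $L_1$-distance. An overhead of $\Omega(\log m/\log\log m)$ is unavoidable. As a consequence, the discounted occupancy of any policy can be sampled approximately in polylogarithmic time from a model of near-linear size, whatever the discount factor. For a fixed finite horizon, we prove that this is impossible.

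## 1 Introduction

*Markov decision processes* (MDPs) describe an agent whose actions have random consequences [Puterman, 1994]. In *safe policy improvement* (SPI), the agent must improve on a behavior policy using only logged data. SPI with baseline bootstrapping (SPIBB) changes that policy where data is plentiful and keeps it elsewhere [Laroche et al., 2019].

To analyze SPIBB, Wienhöft et al. [2023] introduced *two-successor MDPs* (2sMDPs). They replace a state-action pair with $k$ successors by a chain of $k-2$ auxiliary states. They also observe that other arrangements, such as a balanced tree, use the same number of states.

That observation concerns private trees, one for each state-action pair. Auxiliary states can also be shared, and they can form loops. For example, a walk on a sparse graph that stops at a random time describes a dense transition function with linearly many auxiliary states. Such structures occur in SPIBB itself: a state at which the behavior policy is kept offers no decision, and so acts like an auxiliary state. This raises the following question.

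> *How many auxiliary states does a 2sMDP save by having loops and long paths?*

Two standard methods remove loops. Unrolling multiplies the size by the time spent in the loops, which may be exponential. State elimination followed by the tree transformation may square the size.

**Contributions.** We show that, for any fixed small tolerance, the largest possible saving is polylogarithmic. Our main result turns an arbitrary structure of auxiliary states into an acyclic one of near-linear size and polylogarithmic depth (Theorem 1). It assumes nothing about reversibility, mixing, or the smallest transition probability. Figure 1 outlines the construction, which we present in Section 4.

In Section 5 we show that the transformation approximately preserves the performance of all policies at once. It also compresses the stretches in which a fixed policy is followed, however long they are. Section 6 gives two lower bounds. Loops can save an almost logarithmic factor even at constant tolerance (Theorem 2). If discounting is replaced by a fixed horizon, plain unrolling can be optimal (Theorem 3).

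```
 arbitrary network ---- same exit distributions ----> slowed network
        :                     (Lemma 1)                     |
        : Theorem 1                            same exit distributions,
        :                                        few steps (Lemma 2)
        v                                                   v
 sparse, shallow,  <------- small L1-error -------- dense skipping chain
 acyclic network              (Lemma 3)
```

*Figure 1: The three steps of the transformation.*

## 2 Preliminaries

We write $\Delta(Y)$ for the distributions on a finite set $Y$. Entropy $\mathbb H$ and Kullback–Leibler divergence $\mathrm{KL}$ use natural logarithms. For $p,q\in\Delta(Y)$ and $c\ge1$, the *excess* of $p$ over $cq$ is

$$\mathrm{ex}_c(p,q)=\sum_y\big(p(y)-c\,q(y)\big)_+ .$$

The convex function $t\ln t-t+1$ is nonnegative and lies above its tangent $t+1-e$, so it is at least $(t-2)_+$. Hence

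$$\mathrm{ex}_2(p,q)\le \mathrm{KL}(p\,\|\,q).\tag{1}$$

For a mixture $q=\sum_i w_ip_i$, expanding the definitions gives

$$\sum_i w_i\,\mathrm{KL}(p_i\,\|\,q)=\mathbb H(q)-\sum_i w_i\,\mathbb H(p_i).\tag{2}$$

An MDP $M=(S,A,\iota,P,R,\gamma)$ has finite sets of states and actions, an initial state $\iota$, a transition function $P$, rewards bounded in absolute value by $R_{\max}$, and a discount factor $\gamma<1$. Every state has an enabled action. A *transition* is a triple $(s,a,s')$ with $P(s'\mid s,a)>0$. Policies are memoryless and may be stochastic. The value function of $\pi$ is $V^\pi$, its *performance* is $V^\pi(\iota)$, and $V_{\max}$ bounds $|V^\pi(s)|$ for all $\pi$ and $s$.

## 3 Networks of Auxiliary States

**Definition 1 (Network).** A *network* is a finite Markov chain with *inner states* $Z$, absorbing *exits* $Y$, and *entries* $X\subseteq Z$, in which every state reaches an exit with probability one. The *exit distribution* $g_z\in\Delta(Y)$ is the law of the exit reached from $z$. A *transition* is a move of positive probability out of an inner state.

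A network is *two-successor* if every inner state has at most two successors. It is *acyclic* if its transitions form no cycle, and its *depth* is then the length of a longest path. We discard exits without incoming transitions, so a network with $m$ transitions has $|Z|,|Y|\le m$. Throughout, $m\ge3$ and $\Lambda=\ln m$.

**Definition 2 (Emulator).** An *$\varepsilon$-emulator* of a network is a network with the same entries and exits whose exit distributions $g'$ satisfy $\|g'_x-g_x\|_1\le\varepsilon$ for every entry $x$.

A 2sMDP implements its transition function by a two-successor network. The entries are the state-action pairs, the exits are the main states, and the remaining states are auxiliary. As in Wienhöft et al. [2023], auxiliary states give no reward and cause no discounting. Values are therefore those of the MDP with $P(\cdot\mid s,a)=g_{(s,a)}$. We place no restriction on the graph of the network.

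## 4 From Arbitrary to Shallow Networks

Along a run, the exit distribution of the current state is a martingale, and in expectation it reveals at most $\Lambda$ nats about the exit. We skip the steps that reveal little, and then sample the transitions of the resulting dense chain. Sampling is accurate only if no step reveals too much, so we first slow the network down. Fix $\eta=2^{-k}$ with an integer $k\ge1$.

### 4.1 Slowing Down

We replace each transition $(u,v)$ by a path

$$u\to w_k\to\dots\to w_1\to w_0=v$$

with new states $w_1,\dots,w_k$. The first move has the probability of the old transition. For $j\ge1$, the state $w_j$ moves to $w_{j-1}$ or back to $u$, each with probability $1/2$. The resulting *slowed network* has $N\le(k+2)m$ states, including exits.

**Lemma 1 (Preservation of exit distributions).** The original states keep their exit distributions. Every transition $(u,v)$ of the slowed network satisfies $\mathrm{ex}_2(g_v,g_u)\le\eta$.

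### 4.2 Skipping Ahead

From an inner state $z$, run the slowed network until it first reaches a state $v$ that is an exit or satisfies $\mathrm{ex}_2(g_v,g_z)>\eta$. Let $K(z,\cdot)$ be the law of $v$. For exits, put $K(y,y)=1$.

**Lemma 2 (Few and gentle steps).** For every state $z$:

1. $g_z=\sum_v K(z,v)\,g_v$.
2. If $K(z,v)>0$, then $\mathrm{ex}_4(g_v,g_z)\le3\eta$.
3. After $i\lceil2\Lambda/\eta\rceil$ steps from $z$, the chain $K$ is at an exit with probability at least $1-2^{-i}$.

### 4.3 Sampling the Layers

Fix a nonempty set $X_0\subseteq X$ and a sample budget $\kappa$. We build a layered chain $\mathsf Z_0,\mathsf Z_1,\dots$ in which $\mathsf Z_0$ is uniform on $X_0$. Suppose it is built up to layer $t$, and let $\mu_t$ be the law of $\mathsf Z_t$. For each state $z$, draw $\lceil\kappa\mu_t(z)\rceil$ independent samples from $K(z,\cdot)$. The move from $z$ into layer $t+1$ follows the empirical distribution of these samples. Each layer thus has at most $\kappa+N$ transitions.

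With the samples held fixed, let $f_{t,z}$ be the law of $\mathsf Z_0$ given $\mathsf Z_t=z$. Define

$$Q_t(x,y)=\sum_z\mu_t(z)\,f_{t,z}(x)\,g_z(y),\qquad h_t=\sum_z\mu_t(z)\,\mathbb H(f_{t,z}).$$

Here $Q_t$ is the joint law of entry and exit when we take $t$ sampled steps and then continue exactly. The number $h_t\in[0,\Lambda]$ measures how much the sampled chain has forgotten about its entry.

**Lemma 3 (Error of one layer).** Given the layers up to $t$, and with expectations over the new samples, $\mathbb E[\mu_{t+1}]=\mu_tK$ and

$$\mathbb E\,\|Q_{t+1}-Q_t\|_1\le12\sqrt{N/\kappa}+6\eta\,\mathbb E[h_{t+1}-h_t].$$

This lemma is the central step. A sampled row can be at $L_1$-distance almost $2$ from the true row of $K$, so row-wise error bounds are of no use. The lemma shows that sampling does substantial harm only when a step *both* forgets the entry and reveals the exit. The amount revealed is of order $\eta$, and the amounts forgotten telescope. Combining the three lemmas gives our main result.

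**Theorem 1 (Shallow acyclic emulators).** For every $\varepsilon\in(0,1/2]$, every network with $m$ transitions has an acyclic two-successor $\varepsilon$-emulator with

$$O(m\,\varepsilon^{-6}\log^8m)\ \text{ states}\qquad\text{and depth}\qquad O(\varepsilon^{-2}\log^3m).$$

The constants are absolute. For rational input, the emulator can be computed in expected time polynomial in the input length and $1/\varepsilon$.

All proofs are in Appendix A.

## 5 Shallow Two-Successor MDPs in SPI

Theorem 1 controls the $L_1$-error at every state-action pair. One emulator therefore serves all policies, including those computed from it.

**Corollary 1 (Preservation of performance).** Consider a 2sMDP with $m$ transitions, and let $0<\zeta\le V_{\max}/2$. There is a 2sMDP with the same main states, actions and rewards, and with acyclic auxiliary states, in which the performance of every policy changes by at most $\zeta$. Its size and depth are those of Theorem 1 with $\varepsilon=(1-\gamma)\zeta/V_{\max}$.

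Next, let $\pi_b$ be a behavior policy and let $S_d\ni\iota$ be a set of *decision states*. Let $\Pi_b$ contain the policies that agree with $\pi_b$ outside $S_d$. For SPIBB, we may take $S_d$ to consist of $\iota$ and the states with a sufficiently sampled action. Let $H\ge1$ bound the expected discounted number of visits to $S_d$, from any state of $S_d$ and under any policy in $\Pi_b$. When decisions are rare, $H$ is much smaller than $1/(1-\gamma)$.

**Corollary 2 (Compression of bootstrapped states).** Let $M$ have $m$ transitions, and let $0<\zeta\le V_{\max}$. There is a 2sMDP with main states $S_d\cup\{\bot\}$ and acyclic auxiliary states that preserves the performance of every policy in $\Pi_b$ up to $\zeta$. Its size and depth are those of Theorem 1 with $\varepsilon=\zeta/(2HV_{\max})$.

For a single policy, the horizon disappears altogether. Define the discounted occupancy

$$d^\pi_s(s',a')=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P^\pi(s_t=s',a_t=a'\mid s_0=s).$$

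**Corollary 3 (Horizon-free simulation).** Let $M$ have $m$ transitions and let $\pi$ be a policy. There is an acyclic two-successor network, with the size and depth of Theorem 1, whose exit distribution from every $s\in S$ is within $L_1$-distance $\varepsilon$ of $d^\pi_s$. These bounds do not depend on $\gamma$. For every reward function, one backward pass through this network gives all values $V^\pi(s)$ up to $\varepsilon R_{\max}/(1-\gamma)$.

**Comparison of methods.** Table 1 lists the ways to remove loops from a two-successor network.

| Method | States | Depth | Error |
|---|---|---|---|
| Elimination, then balanced trees | $O(m^2)$ | $O(\log m)$ | $0$ |
| Unrolling | $O(mT\log\frac1\varepsilon)$ | $O(T\log\frac1\varepsilon)$ | $\varepsilon$ |
| Theorem 1 | $O(m\,\varepsilon^{-6}\log^8m)$ | $O(\varepsilon^{-2}\log^3m)$ | $\varepsilon$ |
| Lower bound (Theorem 2) | $\Omega(m\log m/\log\log m)$ | any | $1/100$ |

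*Table 1: Here $T$ is the largest expected time to reach an exit. It can be $2^{\Omega(m)}$ even if all probabilities equal $1/2$.*

## 6 Limits of the Transformation

### 6.1 Loops Save an Unbounded Factor

The overhead in Theorem 1 cannot be made constant, even if we allow arbitrary depth.

**Theorem 2 (Cost of acyclicity).** For infinitely many $m$, there is a two-successor network with $m$ transitions such that every acyclic $\frac1{100}$-emulator has $\Omega(m\log m/\log\log m)$ transitions.

The network is a discounted walk on an expander of large girth. Although an emulator may use arbitrary states, we show that it has to trace this walk through the graph. Expansion then prevents a short topological order from accommodating most walks.

### 6.2 Fixed Horizons Cannot Be Compressed

Corollary 3 samples the state at a geometrically distributed time. The corresponding statement for a fixed time is false.

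**Theorem 3 (Unrolling can be optimal).** For every sufficiently large prime $q$, there is a two-successor Markov chain with $m=3q^2$ transitions and the following property. Any network, even with loops, that reproduces its $q$-step distribution from every state up to $L_1$-error $1/100$ has $\Omega(mq)$ transitions.

## 7 Related Work

We build on the 2sMDPs of Wienhöft et al. [2023], using their transformation but not their improvement bounds. Laroche et al. [2019] and Sharma et al. [2024] summarize the stretches under the behavior policy by a semi-MDP, which is dense in general. State elimination is standard in probabilistic verification [Daws, 2004]. The benefit of feedback was studied by Rivest [1977] for monotone Boolean circuits, and by Zhou et al. [2014] for generating a distribution from fair splitters.

Sampling few successors per state-action pair approximately preserves optimal values [Sidford et al., 2018]. Similarly, stored endpoints of random walks estimate individual occupancy probabilities [Fogaras et al., 2005]. Neither reproduces a widely spread distribution in $L_1$-distance.

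The closest results of near-linear size are spectral approximations of Schur complements and random walks [Kyng and Sachdeva, 2016; Cohen et al., 2018; Ahmadinejad et al., 2023]. Spectral approximation does not control individual rows: a sparse expander approximates the complete graph, yet their rows are at distance almost $2$. The associated solvers already evaluate a policy in near-linear time, with only polylogarithmic dependence on horizon and accuracy. They use subtraction, however, and so do not yield a Markov chain that can be sampled or placed in an MDP. To our knowledge, Theorem 1 is the first near-linear bound for such a chain.

For directed distances, acyclic approximations are studied by Assadi et al. [2025] and Haeupler et al. [2026]. For exact reachability, adding near-linearly many shortcut edges cannot always achieve polylogarithmic depth [Hesse, 2003].

Several ideas in our proofs have earlier sources. Slowing a process down and then jumping ahead until enough information has accumulated is the strategy of Barak et al. [2010] for compressing communication protocols. Telescoping entropy increments are a standard tool for random walks [Benjamini et al., 2015]. The symmetrization in Lemma 3 follows Maurey's empirical method [Pisier, 1981]. Our addition is the product bound in that lemma, which keeps the model small. Theorem 3 adapts the point–line argument of Nechiporuk [1969].

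## 8 Conclusion

At any fixed tolerance of at most $1/100$, the largest factor that loops save in a 2sMDP is $(\log m)^{\Theta(1)}$. The upper bound also achieves polylogarithmic depth, so discounted runs of any length can be simulated by short runs in a model of near-linear size. Our bounds are asymptotic, and we make no claim about practical model sizes. The exact power of the logarithm, a construction in near-linear time, and the case $\varepsilon=0$ remain open.

## A Proofs

### Proof of Lemma 1

An attempt to traverse the path that replaces $(u,v)$ succeeds with probability $2^{-k}$, and otherwise returns to $u$. This probability does not depend on $v$. The first successful attempt therefore has the original transition law, and exit distributions are preserved.

A transition $(u',v')$ of probability at least $1/2$ satisfies $g_{v'}\le2g_{u'}$, so its excess is zero. Every other transition has the form $(u,w_k)$. In that case $g_{w_k}=(1-\eta)g_u+\eta g_v$, so the excess is at most $\eta$. ∎

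### Proof of Lemma 2

All claims are trivial for exits, so let $z$ be an inner state. Claim 1 is the strong Markov property.

For Claim 2, let $u$ be the state visited just before the run stops at $v$. The run did not stop at $u$, so $\mathrm{ex}_2(g_u,g_z)\le\eta$. By Lemma 1 and the identity

$$g_v-4g_z=(g_v-2g_u)+2(g_u-2g_z),$$

we obtain $\mathrm{ex}_4(g_v,g_z)\le3\eta$.

For Claim 3, combine Claim 1, Equations (2) and (1), and the stopping rule:

$$\mathbb H(g_z)-\sum_vK(z,v)\,\mathbb H(g_v)=\sum_vK(z,v)\,\mathrm{KL}(g_v\|g_z)\ \ge\ \eta\sum_{v\notin Y}K(z,v).$$

Let $p_t$ be the probability of not being at an exit after $t$ steps of $K$. Telescoping gives $\eta\sum_{t\ge1}p_t\le\mathbb H(g_z)\le\Lambda$. Since $p_t$ is nonincreasing, $p_t\le\Lambda/(\eta t)$, which is at most $1/2$ for $t=\lceil2\Lambda/\eta\rceil$. This holds from every state, so the Markov property gives the claim. ∎

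### Proof of Lemma 3

We drop the index $t$ and use primes for layer $t+1$. Number all new samples by $j$. Sample $j$ is drawn at a state $u_j$, has outcome $v_j$, and has weight

$$w_j=\frac{\mu(u_j)}{\lceil\kappa\mu(u_j)\rceil}\le\frac1\kappa.$$

Only the $v_j$ are random, and they are independent. Since $\sum_jw_j=1$, we have $\sum_jw_j^2\le1/\kappa$. By construction,

$$\mu'(v)=\sum_{j:v_j=v}w_j,\qquad \mu'(v)f'_v=\sum_{j:v_j=v}w_jf_{u_j}.\tag{3}$$

In particular, $\mathbb E\mu'=\mu K$. Moreover,

$$Q'(x,y)=\sum_j\xi_j(x,y),\qquad \xi_j(x,y)=w_j\,f_{u_j}(x)\,g_{v_j}(y),$$

and $\mathbb EQ'=Q$ by Lemma 2(1).

*Symmetrization.* Fix $(x,y)$. Let $\tilde\xi_j$ be independent copies of the $\xi_j$, and let $\sigma_j$ be independent uniform signs. Then

$$\mathbb E|Q'-Q|\le\mathbb E\Big|\sum_j(\xi_j-\tilde\xi_j)\Big|=\mathbb E\Big|\sum_j\sigma_j(\xi_j-\tilde\xi_j)\Big|\le2\,\mathbb E\Big(\sum_j\xi_j^2\Big)^{1/2}.\tag{4}$$

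We bound the last square root for each fixed outcome of the samples, so the dependence of $f'$ on the samples is harmless.

*Decomposition.* Put $a_j=(f_{u_j}-2f'_{v_j})_+$ and $b_j=(g_{v_j}-4g_{u_j})_+$. We have $g_{v_j}\le4g_{u_j}+b_j$, $f_{u_j}\le2f'_{v_j}+a_j$, and $b_j\le g_{v_j}$. Hence

$$\xi_j(x,y)\le4w_jf_{u_j}(x)g_{u_j}(y)+2w_jf'_{v_j}(x)g_{v_j}(y)+w_ja_j(x)b_j(y).$$

We take the Euclidean norm over $j$, apply the triangle inequality, and sum over $(x,y)$.

For the first term, group the samples by $u_j$. As $f_u$ and $g_u$ are distributions, its contribution is at most

$$4\sum_u\Big(\sum_{j:u_j=u}w_j^2\Big)^{1/2}\le4\Big(N\sum_jw_j^2\Big)^{1/2}\le4\sqrt{N/\kappa}.$$

Grouping by $v_j$ bounds the contribution of the second term by $2\sqrt{N/\kappa}$.

For the third term, bound the Euclidean norm by the sum. Lemma 2(2) and Equation (1) give

$$\sum_jw_j\|a_j\|_1\|b_j\|_1\le3\eta\sum_jw_j\,\mathrm{KL}(f_{u_j}\|f'_{v_j})=3\eta\,(h'-h).$$

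The equality is Equation (2), applied to each of the mixtures in (3). Inserting the three bounds into (4) proves the lemma. ∎

### Proof of Theorem 1

Let $\eta$ be the largest power of two with $\eta\le\varepsilon/(72\Lambda)$, and set

$$i=\lceil\log_2(24/\varepsilon)\rceil,\qquad r=i\lceil2\Lambda/\eta\rceil,\qquad \kappa=\lceil N(144r/\varepsilon)^2\rceil.$$

*Most entries.* Build layers $0,\dots,r$ for a set $X_0$ as in Section 4.3. The inner states are the pairs $(t,z)$ with $\mu_t(z)>0$. From $(r,z)$, move to $z$ if $z$ is an exit, and to an arbitrary fixed exit otherwise. This network is acyclic. Let $\hat g_x$ be the exit distribution of $(0,x)$.

The joint law of entry and exit is within $L_1$-distance $2(1-\mu_r(Y))$ of $Q_r$. By Lemma 3, $\mathbb E\mu_r=\mu_0K^r$, so by Lemma 2(3) this distance has expectation at most $2^{1-i}$. Further, $Q_0(x,y)=g_x(y)/|X_0|$ and $h_r-h_0\le\Lambda$. Summing Lemma 3 over the layers gives

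$$\mathbb E\Big[\frac1{|X_0|}\sum_{x\in X_0}\|\hat g_x-g_x\|_1\Big]\le12r\sqrt{N/\kappa}+6\eta\Lambda+2^{1-i}\le\frac\varepsilon4.$$

With probability at least $1/2$, the average error is thus at most $\varepsilon/2$. In that case, at least half of the entries in $X_0$ have error at most $\varepsilon$.

*All entries.* Start with $X_0=X$. Choose samples for which at least half of $X_0$ is served with error at most $\varepsilon$, and repeat with a fresh network for the remaining entries. After at most $\lfloor\log_2m\rfloor+1$ rounds, every entry is served. Connect each entry $x$ to the state $(0,x)$ of the network that serves it. Finally, replace every state with more than two successors by a balanced binary tree, which does not change exit distributions.

*Size.* The result has $O(r(\kappa+N)\log m)=O(Nr^3\varepsilon^{-2}\log m)$ states and depth $O(r\log N)$. The stated bounds follow from

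$$N=O\big(m\log(\Lambda/\varepsilon)\big),\qquad r=O\big(\Lambda^2\varepsilon^{-1}\log(1/\varepsilon)\big).$$

*Running time.* The distributions $g_z$ and the rows of $K$ are solutions of rational linear systems of polynomial size. The errors in a round can be computed exactly by a backward pass, and each round needs at most two attempts in expectation. ∎

### Proof of Corollary 1

Replace the network by its emulator. Let $P_\pi$ and $P'_\pi$ be the old and new transition matrices on main states under $\pi$, with values $V$ and $V'$. Then

$$V-V'=\gamma(P_\pi-P'_\pi)V+\gamma P'_\pi(V-V').$$

Hence $\|V-V'\|_\infty\le\varepsilon V_{\max}/(1-\gamma)=\zeta$. ∎

### Proof of Corollary 2

We define a network with entries $(s,a)$ for $s\in S_d$ and exits $S_d\cup\{\bot\}$. Every pair $(s,a)$ moves according to $P$. A state $s\notin S_d$ moves to $\bot$ with probability $1-\gamma$ and to $(s,a)$ with probability $\gamma\pi_b(a\mid s)$. This network has at most $3m$ transitions.

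Make $\bot$ absorbing with reward zero. Let $\bar R(s,a)$ be the expected discounted reward collected from $(s,a)$ before the next visit to $S_d$. It is the same for all policies in $\Pi_b$. If $\tau\ge1$ is the time of that visit, then for $s'\in S_d$,

$$\gamma\,g_{(s,a)}(s')=\mathbb E\big[\gamma^\tau\,\mathbb I[\tau<\infty,\ s_\tau=s']\big].$$

With rewards $\bar R$, the network therefore reproduces the values on $S_d$ of every $\pi\in\Pi_b$.

Now apply Theorem 1. Let $P_\pi$ and $P'_\pi$ be the old and new matrices restricted to $S_d$. The rows of $(I-\gamma P_\pi)^{-1}$ sum to at most $H$, and

$$V'-V=(I-\gamma P_\pi)^{-1}\gamma(P'_\pi-P_\pi)V'.$$

Thus $\|V'-V\|_\infty\le H\varepsilon\,(V_{\max}+\|V'-V\|_\infty)$. Since $H\varepsilon\le1/2$, we conclude that $\|V'-V\|_\infty\le2H\varepsilon V_{\max}=\zeta$. ∎

### Proof of Corollary 3

Let each state $s$ be an entry that moves to $(s,a)$ with probability $\pi(a\mid s)$. The pair $(s,a)$ moves to an exit labeled $(s,a)$ with probability $1-\gamma$, and to $s'$ with probability $\gamma P(s'\mid s,a)$. This network has at most $3m$ transitions and satisfies $g_s=d_s^\pi$. Apply Theorem 1. The last claim follows from $V^\pi(s)=\langle d^\pi_s,R\rangle/(1-\gamma)$. ∎

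### Proof of Theorem 2

Lubotzky et al. [1988] construct, for infinitely many $n$, a $14$-regular graph $\Gamma$ on $n$ vertices with girth at least $\frac23\log_{13}n$. All its adjacency eigenvalues, except the simple eigenvalue $14$, have absolute value at most $2\sqrt{13}$. We take $n$ large.

Let $L=\Theta(\log n)$ be the largest multiple of $100$ such that $7L$ is less than the girth, and put $\ell=L/100$. Balls of radius $3L$ induce trees. Vertices $x,y$ at distance at most $2L$ are joined by a unique path $[x,y]$ of length at most $2L$. Let $B(x)$ be the ball of radius $L$ around $x$.

*The network.* There is one entry and one exit for each vertex. From entry $x$, we run a non-backtracking random walk on $\Gamma$. Before each step, the walk stops with probability $10/L$ and exits at its current vertex. With directed edges as states and binary trees for the choices, this is a two-successor network with $m=\Theta(n)$ transitions. The length $T$ of the walk satisfies

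$$\mathbb P(T>L)\le e^{-10},\qquad \mathbb P(T<\ell)\le0.1.$$

If $T\le L$ and the walk ends at $y$, then the walk equals $[x,y]$.

Consider an acyclic $\frac1{100}$-emulator with $m'$ transitions and exit distributions $g'$. We may assume $m'\le nL$, as otherwise we are done. In both networks we draw the entry $\mathsf X$ uniformly and call the exit $\mathsf Y$. The probability of any event about $(\mathsf X,\mathsf Y)$ differs between the two by at most $0.005$.

*Step 1: centers.* Call a state $v$ of the emulator *anchored at $x$* if $g'_v(B(x))\ge0.9$. If $v$ has an anchor, fix one, say $x_0$, and let $\mathcal T$ be the ball of radius $3L$ around $x_0$. For every anchor $x$ of $v$, the balls $B(x)$ and $B(x_0)$ meet, so $B(x)\subseteq\mathcal T$.

Let the *center* $c(v)$ be a weighted centroid of the tree $\mathcal T$, so that every component of $\mathcal T-c(v)$ has $g'_v$-mass at most $1/2$. For an anchor $x$, all $y\in B(x)$ with $c(v)\notin[x,y]$ lie in one component. Hence

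$$g'_v\{y\in B(x):c(v)\in[x,y]\}\ge0.4\quad\text{for every anchor }x\text{ of }v.\tag{5}$$

In particular, $c(v)\in B(x)$.

The center of exit $y$ is $y$. Entry $x$ is anchored at $x$, because $g'_x(B(x))\ge0.99$. Each branch of $B(x)-x$ has $g'_x$-mass at most $1/14+e^{-10}+0.005<0.4$. By (5), the center of entry $x$ is therefore $x$.

*Step 2: footprints.* Put $j=\lceil3\log_{13}L\rceil$. Consider a transition $(u,v)$ of the emulator whose centers exist and are at distance at most $2L$. Its *footprint* is the directed path formed by the last $j$ edges of $[c(u),c(v)]$, or the whole path if it is shorter. A footprint with $j$ edges is *full*. All other transitions have empty footprints.

Sort the transitions by a topological order of their sources. Cut this list into $b$ consecutive blocks of $\lfloor n/(10(j+1))\rfloor$ transitions, the last possibly smaller. The footprints of block $\beta$ cover a vertex set $U_\beta$ of size at most $n/10$. It suffices to show $b>\ell/20$, since then

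$$m'=\Omega(nL/j)=\Omega(m\log m/\log\log m).$$

Suppose instead that $b\le\ell/20$. For $y\in B(x)$, write $[x,y]=(y_0,y_1,\dots)$. We define two types of pairs $(x,y)$ with $y\in B(x)$.

- *Type I:* the path $[x,y]$ contains a full footprint.
- *Type II:* the path has length at least $\ell$, and there are $\beta_1\le\dots\le\beta_\ell$ with $y_i\in U_{\beta_i}$ for $1\le i\le\ell$.

*Step 3: both types are rare.* In the unstopped walk from a uniform vertex, each window of consecutive steps is a uniformly random non-backtracking path. In the original network, type I thus has probability at most

$$e^{-10}+\frac{m'L}{n\,13^j}\le e^{-10}+\frac1L.$$

For type II, let $W$ be the adjacency matrix of $\Gamma$, and let $D_\beta$ be the coordinate projection onto $U_\beta$. Splitting off the constant eigenvector gives

$$\|D_\beta WD_{\beta'}\|\le\frac{14}{10}+2\sqrt{13}<\frac{26}{3}.$$

For fixed $\beta_1,\dots,\beta_\ell$, there are hence at most $n(26/3)^{\ell-1}$ walks $(y_1,\dots,y_\ell)$ with $y_i\in U_{\beta_i}$. Each has probability at most $1/(n\,13^{\ell-1})$. The number of nondecreasing sequences $(\beta_i)$ is at most

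$$\binom{\ell+b}{b}\le(21e)^{\ell/20}\le(5/4)^\ell.$$

So type II has probability at most $e^{-10}+\frac32(5/6)^\ell$. For large $n$, each type therefore has probability at most $0.01$ in the emulator.

*Step 4: the emulator usually produces type II.* Let $v_0,v_1,\dots$ be the run of the emulator. The process $1-g'_{v_t}(B(\mathsf X))$ is a nonnegative martingale that starts at a value of at most $0.01$. By the maximal inequality, all states of the run are anchored at $\mathsf X$ with probability at least $0.9$.

Root the tree $B(\mathsf X)$ at $\mathsf X$. If $v_{t-1}$ and $v_t$ are both anchored at $\mathsf X$, the path $[c(v_{t-1}),c(v_t)]$ first ascends and then descends in this tree. Call such a step *long* if the descending part has at least $j$ edges. Its footprint is then full and is a final segment of $[\mathsf X,c(v_t)]$.

Given the run up to its first long step, the pair $(\mathsf X,\mathsf Y)$ has type I with probability at least $0.4$, by (5). So a long step occurs with probability at most $0.01/0.4=0.025$. Further, the distance between $\mathsf X$ and $\mathsf Y$ is less than $\ell$ with probability at most $0.11$.

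With probability above $0.7$, therefore, all states are anchored at $\mathsf X$, no step is long, and $[\mathsf X,\mathsf Y]=(y_0,y_1,\dots)$ has length between $\ell$ and $L$. On this event, for $1\le i\le\ell$, let $t_i$ be the first time at which $c(v_t)$ lies in the subtree rooted at $y_i$. The centers start at $\mathsf X$ and end at $\mathsf Y$, and the subtrees are nested, so $1\le t_1\le\dots\le t_\ell$.

The vertex $y_i$ lies on the descending part of step $t_i$. That step is not long, so $y_i$ lies in its footprint. By acyclicity, the run meets the blocks in nondecreasing order. Thus $(\mathsf X,\mathsf Y)$ has type II with probability above $0.7$, which contradicts Step 3. ∎

### Proof of Theorem 3

The states are $\{0,1\}\times\mathbb F_q^2$. State $(0,w,v)$ *switches* to $(1,wv,w)$ with probability $10/q$, and otherwise moves to $(0,w+1,v)$. State $(1,a,b)$ moves to $(1,a+1,b)$.

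Start in $x=(0,u,v)$. Suppose the switch occurs at step $t+1\le q$, and put $w=u+t$. After $q$ steps, the chain is in

$$(1,\ wv+q-t-1,\ w)=(1,\ (v-1)w+u-1,\ w).$$

As $w$ varies, these states form a line $\lambda_x$. The $q$-step distribution gives $\lambda_x$ mass at least $1-e^{-10}$, and gives each of its points mass at most $10/q$. The lines of different starting states share at most one point.

Consider a network with $m'$ transitions and exit distributions $g'$ as in the statement. Run it from a uniform entry $\mathsf X\in\{0\}\times\mathbb F_q^2$ to an exit $\mathsf Y$. Call a state $z$ *anchored at $x$* if $g'_z(\lambda_x)\ge0.9$. Call it *decided for $y$* if $g'_z(y)\ge0.8$. A state anchored at two different entries is decided for the common point of their lines, so an undecided state has at most one anchor.

For large $q$, the entry is undecided, while every exit is decided. Let $(z,z')$ be the transition by which the run first reaches a decided state. By the martingale argument in Step 4 above, $z$ is anchored at $\mathsf X$ with probability at least $0.9$. Given the run up to $z'$, the exit is the point for which $z'$ is decided with probability at least $0.8$.

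Each transition from an undecided to a decided state determines at most one pair, consisting of the anchor of its source and the point of its target. So a fixed set of at most $m'$ pairs contains $(\mathsf X,\mathsf Y)$ with probability at least $0.72$. Comparing with the true $q$-step distribution yields

$$0.72\le0.005+e^{-10}+\frac{10\,m'}{q^3}.$$

Hence $m'\ge0.07\,q^3=\Omega(mq)$. ∎
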